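\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{result}{Result}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\tO}{\tilde{O}}
\newcommand{\Flow}{F_{\rm low}}
\newcommand{\Fhigh}{F_{\rm high}}
\newcommand{\RS}{\textsc{Rank-Sample}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Var}{Var}

\title{A Simpler Single-pass Algorithm for\\ Finding Directed Dense Subgraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The directed densest subgraph problem seeks vertex sets $S,T$ maximizing $|E(S,T)|/\sqrt{|S||T|}$. Mitrovi\'c and Pan (2023) proved that one pass over a randomly ordered stream and $n\poly(\log(n)/\eps)$ memory suffice for a $(2+\eps)$ approximation. In 2026 they obtained a $(1+\eps)$ approximation for every order, with $\tO(n/\eps^3)$ memory.

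We give a short proof of both theorems. Let the rank of an edge be the larger of its tail's out-degree and its head's in-degree at the moment it arrives. For each $j$, keep $\tO(n/j)$ random edges of rank $j$, and output the densest subgraph of this weighted sample. There is no peeling and no parameter to guess. The analysis is one counting inequality and two applications of the Chernoff bound.

The same sample gives a constant-round massively parallel algorithm with near-linear memory. One additional variance computation lowers the single-pass memory to $\tO(n/\eps^2)$, which answers a question of Mitrovi\'c and Pan.
\end{abstract}

\section{Introduction}
In a directed graph $G=(V,E)$ on $n$ vertices, the density of a pair $S,T\subseteq V$ is the number of edges going from $S$ to $T$, divided by $\sqrt{|S||T|}$. The \emph{directed densest subgraph problem}, posed by Kannan and Vinay~\cite{KV99}, is to find a pair of maximum density. It can be solved exactly in polynomial time~\cite{Cha00,KS09}. Our interest is in graphs that are too large to store.

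For undirected graphs, the streaming version has a very simple solution: keep a uniform sample of $\tO(n/\eps^2)$ edges and output its densest subgraph~\cite{EHW15,MTVV15}. For directed graphs, this approach uses about $n^{3/2}$ edges~\cite{EHW15}. An example from~\cite{MP23} shows why. Take a star with $n/2$ leaves, and divide the other vertices into cliques of size $n^{0.499}$. The star is the densest subgraph, yet a uniform sample of near-linear size misses nearly all of it. Bahmani et al.~\cite{BKV12} achieve near-linear memory and a $(2+\eps)$ approximation by repeatedly peeling off low-degree vertices, which takes $O(\log(n)/\eps)$ passes.

Mitrovi\'c and Pan~\cite{MP23} reduced this to one pass for streams in random order. They simulate peeling in $O(\log(n)/\eps)$ adaptive stages. Each stage estimates the number of surviving edges and assembles a new sample from stored and unread edges. The simulation takes $O(n\log^2(n)/\eps^3)$ memory and is repeated for each guess of the optimal ratio $|S|/|T|$. For arbitrary order, Mitrovi\'c et al.~\cite{MPQR25} gave a deterministic single-pass $O(\log n)$ approximation.

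The closest work to ours, and the simplest earlier route we know to the theorem of~\cite{MP23}, is the recent single-pass $(1+\eps)$ approximation of Mitrovi\'c and Pan~\cite{MP26}. It runs one instance for each joint guess of the optimal density and the optimal ratio. An instance discards the first few edges at each vertex on one side and samples the rest uniformly, with a cutoff and a rate determined by the guesses. It either returns early with a dense subgraph, or searches its sample for a subgraph that passes a guess-dependent edge-threshold test. The memory is $\tO(n/\eps^3)$, and matching the undirected bound $\tO(n/\eps^2)$ is left open~\cite[Section~1.4]{MP26}.

In the Massively Parallel Computation (MPC) model, \cite{MP23} obtains a $(2+\eps)$ approximation in $O(1)$ rounds with super-linear memory per machine, and in $O(\sqrt{\log n})$ rounds with near-linear memory. This is improved in~\cite{MP26} to a $(1+\eps)$ approximation in $O(1)$ rounds with near-linear memory. In both papers, the sampling depends on a guess about the optimum. \emph{Can one instead, as for undirected graphs, draw a single sample and simply output its densest subgraph?}

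\subsection{Our contributions}
We show that one can.
\begin{result}[Theorems~\ref{thm:stream} and~\ref{thm:eps} summarized]\label{res:stream}
For every $\eps\in(0,1)$, a $(1+\eps)$-approximate directed densest subgraph can be found with high probability in one pass over an arbitrarily ordered stream, in polynomial time and $O(n\log^2(n)/\eps^3)$ memory. With a smaller sample size, the same algorithm needs only $O(n\log^2(n)\log(2/\eps)/\eps^2)$ memory.
\end{result}
The first sentence contains the main theorem of~\cite{MP23} (Result~1 there), and our total memory is what that paper spends on one guess. The second sentence answers the question from~\cite{MP26}. The round bounds above follow as well.
\begin{result}[Theorem~\ref{thm:mpc} rephrased]
A $(1+\eps)$-approximate directed densest subgraph can be found with high probability in $O(1)$ MPC rounds with $n\poly(\log(n)/\eps)$ memory per machine.
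\end{result}

The simplification is that one sample of fixed size estimates the density of \emph{every} pair $(S,T)$, whatever its shape. The memory bound is then a harmonic sum. There are no wrong guesses to guard against, so early returns and acceptance tests disappear, together with their analysis.

Two observations that we use have counterparts in~\cite[Section~1.3]{MP26}: few vertices can have large degree, and the first few edges at each vertex of the smaller side are negligible. Our contribution is to sample by rank with budgets proportional to $1/j$, so that the cutoff for ``first few'' appears only in the analysis. The union bound organized by set size is as in~\cite{EHW15,MTVV15}. Favoring the entries of heavy rows is a known idea in matrix sparsification~\cite{AKL13,BKKS21}, and our division of the edges into two kinds is in the spirit of the light/heavy argument of Kahn and Szemer\'edi~\cite{FKS89}.

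\section{Preliminaries}
\paragraph{Notation.}
The input is $G=(V,E)$ with $n=|V|\ge2$ and $\emptyset\ne E\subseteq V\times V$. We write $E(S,T)=E\cap(S\times T)$ and $[n]=\{1,\dots,n\}$. Throughout, $\eps\in(0,1)$, memory is counted in words of $O(\log(n/\eps))$ bits, and $\tO$ hides factors polylogarithmic in $n$.

\paragraph{Directed densest subgraph.}
For nonempty $S,T\subseteq V$, let $\rho(S,T)=|E(S,T)|/\sqrt{|S||T|}$. Let $D$ be the maximum of $\rho$. A pair is an \emph{$\alpha$ approximation} if its density is at least $D/\alpha$. In a weighted graph $H$, the density $\rho_H$ uses total weight in place of the number of edges. Like~\cite{MP23,MP26}, we finish by solving the problem offline on the stored edges. Standard minimum-cut methods~\cite{Gol84,KS09} do this exactly in polynomial time and linear memory; Appendix~\ref{app:offline} recalls how.

\paragraph{Semi-streaming.}
The algorithm knows $V$ and reads each edge once. We fix an arbitrary order of the edges and take probabilities over the algorithm's coins. Our guarantees carry over to randomized streams by conditioning on the order.

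\paragraph{Massively Parallel Computation (MPC).}
The edges are spread over machines of bounded memory. In each round, the machines compute locally and then exchange messages, and no machine sends or receives more than it can store. With $\Omega(n)$ words per machine, sorting and prefix sums on $O(n^2)$ items take $O(1)$ rounds~\cite{GSZ11}.

\paragraph{Probability tools.}
The proof of the main theorem uses only the following inequality.
\begin{theorem}[Chernoff bound]\label{thm:chernoff}
Let $X$ be a sum of independent random variables with values in $[0,W]$, and suppose that $\E{X}\le M$. For every $\delta\in(0,1]$,
\[
\Pr\big[\,|X-\E{X}|\ge\delta M\,\big]\le 2\exp\left(-\frac{\delta^2M}{3W}\right).
\]
\end{theorem}
The textbook case is $W=1$ and $\E{X}=M$. The stated form follows by rescaling and adding constant summands until the mean is $M$.

\section{The Base Algorithm}
Suppose that $e=(u,v)$ is the $i$-th edge of the stream leaving $u$ and the $i'$-th edge entering $v$. Its \emph{rank} is $r(e)=\max\{i,i'\}\in[n]$. Ranks depend only on the stream, so they are not random. Let $m_j$ be the number of edges of rank $j$. Set
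\begin{equation}\label{eq:xi}
\xi=\frac{30\ln n}{\eps^3},\qquad k_j=\frac{2\xi n}{j}\ \text{ rounded up to a power of two.}
\end{equation}
(Powers of two merely give the weights below a small common denominator.) Algorithm~\ref{alg:sample} draws $k_j$ edges of rank $j$, with replacement, by reservoir sampling~\cite{Vit85}.

\begin{algorithm}[ht]
\caption{(\RS)}\label{alg:sample}
\textbf{Input:} a stream of the edges of $G$, and $\eps\in(0,1)$\\
\textbf{Output:} a weighted multigraph $H$ on $V$
\begin{algorithmic}[1]
\State Set all counters $d^+(v)$, $d^-(v)$, $m_j$ to $0$, and give each rank $j\in[n]$ its own $k_j$ empty slots
\For{each edge $(u,v)$ of the stream}
    \State Increment $d^+(u)$ and $d^-(v)$
    \State Let $j\gets\max\{d^+(u),d^-(v)\}$ and increment $m_j$
    \State Overwrite each slot of rank $j$ with $(u,v)$, independently with probability $1/m_j$
\EndFor
\State \Return the edges in the slots, where each slot of rank $j$ has weight $w_j=m_j/k_j$
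\end{algorithmic}
\end{algorithm}

In the example from the introduction, all clique edges have rank at most $n^{0.499}$. Every star edge after the first $n^{0.499}$ is therefore the only edge of its rank, and is certain to be kept.

We need two properties of \RS. First, it is unbiased. A slot of rank $j$ ends up holding the $i$-th edge of that rank with probability $\frac1i\prod_{\ell=i+1}^{m_j}(1-\frac1\ell)=\frac1{m_j}$, independently of all other slots. For $F\subseteq E$, let $w(F)$ be the total weight of the slots that hold an edge of $F$. Then $w(F)$ is a sum of independent terms, one per slot, and
\[
\E{w(F)}=\sum_{e\in F}k_{r(e)}\cdot\frac{w_{r(e)}}{m_{r(e)}}=|F|.
\]
Only ranks that occur in $F$ contribute. Hence Theorem~\ref{thm:chernoff} applies to $w(F)$ with any $M\ge|F|$ and $W\ge\max_{e\in F}w_{r(e)}$.

Second, the weights are small at both ends of the range of ranks, although the algorithm does not know $D$.
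\begin{lemma}\label{lem:weights}
For every $j\in[n]$, we have $w_j\le\min\{j,\,D^2/j\}/\xi$.
\end{lemma}
\begin{proof}
Let $A$ be the set of vertices of out-degree at least $j$ in $G$. Then
\[
j|A|\le|E(A,V)|\le D\sqrt{|A|\,n},
\]
and so $|A|\le n\min\{1,D^2/j^2\}$. The same bound holds for the set $B$ of vertices of in-degree at least $j$. An edge of rank $j$ is the $j$-th edge leaving a vertex of $A$ or the $j$-th edge entering a vertex of $B$. Thus $m_j\le|A|+|B|\le2n\min\{1,D^2/j^2\}$. Now divide by $k_j\ge2\xi n/j$.
\end{proof}

\section{$(1+\eps)$ Approximation in a Single Pass}
\subsection{A Sampling-only Algorithm}
The whole algorithm is this: \emph{compute $H$ by \RS, and output a densest pair of $H$.} We begin by comparing densities in $G$ and $H$.

\begin{lemma}\label{lem:gtoh}
With probability at least $1-n^{-5}$, all nonempty $S,T\subseteq V$ satisfy
\[
|\rho_H(S,T)-\rho(S,T)|\le3\eps D.
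\]
\end{lemma}
\begin{proof}
For a pair $(S,T)$, write
\[
s=\min\{|S|,|T|\},\qquad t=\max\{|S|,|T|\},\qquad \Delta=D\sqrt{st},\qquad J=\eps\Delta/s.
\]
Note that $|E(S,T)|\le\Delta$. Split $E(S,T)$ into the set $\Flow$ of edges of rank at most $J$ and the set $\Fhigh$ of the other edges.

\paragraph{Low ranks.}
Fix $v\in V$ and $j\in[n]$, and let $F$ be the set of edges of rank at most $j$ leaving $v$. They are among the first $j$ edges leaving $v$, so $|F|\le j$. By Lemma~\ref{lem:weights}, their weights are at most $j/\xi$. The Chernoff bound with $M=j$ and $\delta=1$ gives $w(F)\le2j$, except with probability $2e^{-\xi/3}\le2n^{-10}$. The same holds for edges entering $v$. Except with probability $4n^{-8}$, all $2n^2$ of these bounds hold.

In that case, take any pair $(S,T)$. If $J<1$, then $\Flow$ is empty. Otherwise, sum the bounds for $j=\min\{\lfloor J\rfloor,n\}$ over the $s$ vertices of the smaller side. Either way, both $|\Flow|$ and $w(\Flow)$ lie in $[0,2sJ]$, and so
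\begin{equation}\label{eq:low}
\big|w(\Flow)-|\Flow|\big|\le2sJ=2\eps\Delta.
\end{equation}

\paragraph{High ranks.}
Fix $(S,T)$. By Lemma~\ref{lem:weights}, the weights in $\Fhigh$ are at most $D^2/(\xi J)=\Delta/(\eps\xi t)$. The Chernoff bound with $M=\Delta$ and $\delta=\eps$ gives
\begin{equation}\label{eq:high}
\big|w(\Fhigh)-|\Fhigh|\big|\le\eps\Delta,
\end{equation}
except with probability $2\exp(-\eps^3\xi t/3)=2n^{-10t}$. A nonempty set of at most $t$ vertices can be listed as a $t$-tuple, so at most $n^{2t}$ pairs have a given value of $t$. Thus \eqref{eq:high} holds for all pairs, except with probability $\sum_{t\ge1}2n^{-8t}\le4n^{-8}$.

\medskip
The total failure probability is at most $8n^{-8}\le n^{-5}$. Adding \eqref{eq:low} and \eqref{eq:high} and dividing by $\sqrt{st}$ proves the lemma.
\end{proof}

\begin{theorem}\label{thm:stream}
There is a single-pass polynomial-time algorithm that always uses $O(n\log^2(n)/\eps^3)$ memory and, for every order of the stream, outputs a $(1+\eps)$ approximation of the directed densest subgraph with probability at least $1-n^{-5}$.
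\end{theorem}
\begin{proof}
\RS{} stores $3n$ counters and $\sum_{j}k_j\le\sum_{j\le n}4\xi n/j=O(\xi n\log n)$ slots. Let $(S,T)$ be a densest pair of $H$, and let $(S^*,T^*)$ be a densest pair of $G$. In the event of Lemma~\ref{lem:gtoh},
\[
\rho(S,T)\ \ge\ \rho_H(S,T)-3\eps D\ \ge\ \rho_H(S^*,T^*)-3\eps D\ \ge\ (1-6\eps)D.
\]
Running the algorithm with $\eps/12$ in place of $\eps$ gives density at least $(1-\eps/2)D\ge D/(1+\eps)$.
\end{proof}
Increasing the constant $30$ in \eqref{eq:xi} makes the failure probability $n^{-c}$ for any desired constant $c$. This completes the proof of the main theorem. The remaining results are extensions.

\subsection{Improving the dependence on $\eps$}
Most edges of $\Fhigh$ weigh far less than the bound used above. Taking this into account saves nearly a factor of $1/\eps$. We use Bernstein's inequality~\cite[Chapter~2]{BLM13}: if $X$ is a sum of independent random variables in $[0,W]$ and $\lambda>0$, then
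\[
\Pr\big[\,|X-\E{X}|\ge\lambda\,\big]\le2\exp\left(-\frac{\lambda^2}{2\Var X+2W\lambda/3}\right).
\]

\begin{theorem}\label{thm:eps}
Theorem~\ref{thm:stream} holds with memory $O(n\log^2(n)\log(2/\eps)/\eps^2)$.
\end{theorem}
\begin{proof}
Let $L=2+\ln(1/\eps)$, and use $\xi=30L\ln(n)/\eps^2$ in \eqref{eq:xi}. Lemma~\ref{lem:weights} holds for every $\xi$, and the argument for low ranks needs only $\xi\ge30\ln n$. So it suffices to show that \eqref{eq:high} still fails with probability at most $2n^{-10t}$ for a fixed pair $(S,T)$. By symmetry, assume that $|S|=s$. Put $b=\Delta/s$, so that $J=\eps b$.

We claim that $\sum_{e\in\Fhigh}1/r(e)\le sL$. The edges of rank above $b$ contribute at most $\Delta/b=s$. Any other $e\in\Fhigh$ is the $i$-th edge leaving some $u\in S$, where $i\le b$ and $r(e)\ge\max\{i,\eps b\}$. For each $u$, these edges contribute at most
\[
\sum_{1\le i\le b}\frac{1}{\max\{i,\eps b\}}\le\int_0^b\frac{dx}{\max\{x,\eps b\}}=1+\ln(1/\eps),
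\]
which proves the claim. Bounding the variance of each slot by its second moment and using Lemma~\ref{lem:weights},
\[
\Var w(\Fhigh)\le\sum_{e\in\Fhigh}k_{r(e)}\frac{w_{r(e)}^2}{m_{r(e)}}=\sum_{e\in\Fhigh}w_{r(e)}\le\frac{D^2sL}{\xi}=\frac{L\Delta^2}{\xi t}.
\]
Bernstein's inequality with $\lambda=\eps\Delta$ and $W=\Delta/(\eps\xi t)$ now bounds the failure probability by $2\exp\big(-\eps^2\xi t/(2L+2/3)\big)\le2n^{-10t}$.
\end{proof}
If $\eps\le n^{-1/2}$, the whole graph fits in $O(n/\eps^2)$ words. Otherwise $\log(2/\eps)=O(\log n)$. Hence $\tO(n/\eps^2)$ memory suffices for every $\eps$.

\section{MPC Algorithm}
Ranks can be computed by sorting, so the same sample is available in MPC. We treat the near-linear memory regime, which for constant $\eps$ also covers the super-linear one.

\begin{theorem}\label{thm:mpc}
There is an $O(1)$-round MPC algorithm with $O(n\log^2(n)/\eps^3)$ memory per machine that outputs a $(1+\eps)$ approximation of the directed densest subgraph with probability at least $1-n^{-5}$.
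\end{theorem}
\begin{proof}
We reproduce the output of \RS, with accuracy $\eps/12$, on the stream that lists $E$ lexicographically.

\paragraph{Algorithm description.}
Sort the edges by (tail, head), and use prefix sums to number the edges leaving each vertex. Sort by (head, tail) and number the edges entering each vertex. Every edge now knows its rank. Sort by rank and store the list in consecutive blocks of a fixed size, one per machine. Each rank occupies an interval of the list; send the at most $2n$ endpoints to one machine $\mathcal M$. For each $j$ with $m_j>0$, machine $\mathcal M$ draws $k_j$ independent uniform positions in the $j$-th interval, requests the edges there, and gives each weight $m_j/k_j$. It outputs a densest pair of the resulting graph.

\paragraph{Algorithm analysis.}
Each step takes $O(1)$ rounds. The requests and replies have total size $O(\xi n\log n)$, so they fit on any machine. The graph on $\mathcal M$ has the same distribution as $H$, and the guarantee follows from Theorem~\ref{thm:stream}.
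\end{proof}

\section{Conclusion and Future Work}
Once edges are grouped by rank, the directed densest subgraph problem can be solved in the same way as the undirected one: sample, then solve. We made no attempt to optimize the running time. Two questions remain.
(1) Does $O(n\log(n)/\eps^2)$ memory suffice in one pass, as it does for undirected graphs?
(2) Ranks are defined for insertion-only streams. Can a sample satisfying Lemma~\ref{lem:gtoh} be maintained in near-linear memory when edges are also deleted?

\appendix
\section{The standard offline step}\label{app:offline}
For completeness, we recall how to find a densest pair of $H$ in polynomial time and in memory linear in the size of $H$, following the ideas of~\cite{Gol84,Cha00,KS09}. The weights of $H$ are multiples of $1/k_1$ and sum to $|E|\le n^2$. For $s,t\in[n]$ and a positive multiple $M\le n^2$ of $1/k_1$, define
\[
f(S,T)=w(E(S,T))-\frac M2\left(\frac{|S|}{s}+\frac{|T|}{t}\right).
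\]
Build a network with a node for each occupied slot and with a left and a right copy of $V$. The source has an arc to each slot, with capacity equal to its weight. A slot holding $(u,v)$ has arcs of infinite capacity to the left copy of $u$ and the right copy of $v$. Left and right vertices have arcs to the sink of capacity $M/(2s)$ and $M/(2t)$, respectively. The cheapest cut whose source side meets the two copies in $S$ and $T$ has value $|E|-f(S,T)$. One maximum flow finds the minimum cut with the largest source side, and hence a maximizer of $f$ that contains all other maximizers. After scaling by $2stk_1$, the finite capacities are integers of $O(\log(n/\eps))$ bits, so this takes polynomial time and linear memory.

Go through the polynomially many triples $(s,t,M)$, reusing memory, and keep the densest pair of nonempty sets found. For one triple, $s$, $t$ and $M$ are the two sizes and the weight of a densest pair $(S_0,T_0)$ of $H$. For that triple, all $S,T$ satisfy
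\[
w(E(S,T))\le\frac{M}{\sqrt{st}}\sqrt{|S||T|}\le\frac M2\left(\frac{|S|}{s}+\frac{|T|}{t}\right)
\]
by the AM--GM inequality, so $\max f=f(S_0,T_0)=0$. The pair found contains $(S_0,T_0)$, so both of its sets are nonempty. It makes both inequalities tight, and is therefore a densest pair of $H$.

\end{document}
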